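\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{parskip}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\hatS}{\hat S}
\newcommand{\scal}{\mathcal{S}}
\newcommand{\ocal}{\mathcal{O}}
\newcommand{\CI}{\mathrm{CI}^{\alpha}}

\title{Valid Stable Selection via Markov's Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A confidence set chosen from a family of valid sets need not be valid itself.
Hegazy, Aolaritei, Jordan and Dieuleveut showed that an
$(\eta,\tau,\nu)$-stable choice raises miscoverage from $\alpha$ to at most
$\alpha e^\eta+\tau+\nu$. We prove their theorem in a few lines, by applying
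Markov's inequality to one nonnegative random variable. The proof needs no
auxiliary algorithm, no comparison of joint distributions, and no case
analysis. It also gives the smaller bound $\alpha e^\eta+\tau+\nu-\tau\nu$,
which is attained whenever it is at most one.
\end{abstract}

\section{Introduction}

Conformal prediction turns a predictive model into a set that contains the
label with probability at least $1-\alpha$ \cite{vovk}. With $K$ models one
obtains $K$ such sets, and it is tempting to report the smallest. This can
destroy coverage, because a set may be small on exactly those occasions when
it misses. The main theorem of Hegazy, Aolaritei, Jordan and Dieuleveut
\cite[Theorem~1]{hegazy} bounds the loss for a \emph{stable} selection: a
randomized choice whose law, for most inputs, is approximately dominated by a
multiple of one fixed reference law.

\textbf{Contributions and outline.}
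We give a simpler proof of this theorem, for arbitrary index spaces and all
values of the three stability parameters. With the data held fixed, consider
\[
 W=(\text{chance that the selected set covers})
   +e^\eta\,(\text{chance that a reference set misses}).
\]
Stability makes $W\ge 1-\tau$ with probability at least $1-\nu$. Validity of
the individual sets makes $\E W$ at most the coverage plus $\alpha e^\eta$.
Markov's inequality then gives the theorem.

Section~\ref{sec:prelim} fixes the setting. Section~\ref{sec:selection} states
the result and shows that the constant produced by this proof is optimal.
Section~\ref{sec:calibration}, which is independent of the rest, concerns the
other theorem of \cite{hegazy}, on recalibration. As stated in the arXiv
version, it needs a correction of one rank, and we prove the corrected
statement by a short count. All proofs are in Appendix~\ref{app:proofs}.

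\paragraph{Related Work.}
The stability notion used here is that of Zrnic and Jordan \cite{zrnic}, who
derived it from the typical stability of Bassily and Freund \cite{bassily}.
Both papers first show that the \emph{joint} law of the input and the selection
is approximately dominated by a product law
(\cite[Lemma~3.3]{bassily}, \cite[Lemma~1]{zrnic}), and then evaluate both laws
on an error event. In \cite{hegazy} the error event is not determined by the
input and the selection alone. The proof there introduces a shadow algorithm
with a larger input, argues that it is stable, and invokes the lemma of
\cite{zrnic}. Comparisons of joint and product laws also underlie the bounds
based on max-information \cite{dwork,rogers} and on other divergences
\cite{esposito,liu,banerjee}.

The ingredients of our argument have precedents. Applying stability to a
data-dependent set of outputs is a step in the proof of
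\cite[Lemma~3.3]{bassily}. Writing indistinguishability as a lower bound on a
weighted sum of two testing errors is due to Wasserman and Zhou
\cite{wasserman} and Kairouz, Oh and Viswanath \cite[Theorem~2.1]{kairouz}, and
$W$ is such a sum. For finitely many sets and $\nu=0$, a direct summation with
coordinatewise slack variables appears in the proofs of
\cite[Propositions~2 and~3]{hegazy}. These earlier arguments are elementary
too. What we add is the observation that, in the testing form, the whole
theorem is one first-moment bound.

\section{Preliminaries in Selection among Confidence Sets}
\label{sec:prelim}

\textbf{Confidence Sets.}
Let $\scal$ be any measurable space of indices. A random element $D$, the data,
determines a target $\zeta$, an input $\xi\in\Xi$ for the selection algorithm,
and a family of sets $\{\CI_s\}_{s\in\scal}$. These may depend on one another
in any way, and $D$ need not be fully observed. As usual, the indicator of
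$\zeta\notin\CI_s$ is taken to be jointly measurable in $(D,s)$.

\textbf{Selection Algorithms.}
A selection algorithm is a measurable map $\hatS:\Xi\times\mathcal E\to\scal$,
run with internal randomness $\eps\in\mathcal E$ that is independent of $D$. We
write $p_x$ for the law of $\hatS(x,\eps)$. The only property of $\eps$ that we
use is that $\hatS(\xi,\eps)$ has conditional law $p_\xi$ given $D$.

Throughout, $\alpha\in(0,1)$, $\eta\ge0$ and $\tau,\nu\in[0,1]$. For larger
$\tau$ or $\nu$, the bound of \cite{hegazy} exceeds one and there is nothing to
prove.

\section{Stable Confidence Set Selection}
\label{sec:selection}

\subsection{Valid Selection via Markov's Inequality}

We begin with the definition of stability from \cite{zrnic,hegazy}, written in
terms of laws.

\begin{definition}[Stability]
\label{def:stability}
The algorithm $\hatS$ is $(\eta,\tau,\nu)$-stable if there is a probability
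measure $b$ on $\scal$ such that, with probability at least $1-\nu$ over $\xi$,
\begin{equation}
\label{eq:stability}
 p_\xi(\ocal)\le e^\eta\,b(\ocal)+\tau
 \qquad\text{for all measurable }\ocal\subseteq\scal.
\end{equation}
\end{definition}

Here $b$ is the law of the reference variable called $S_0$ in \cite{hegazy}. It
may depend on the distribution of the data, but not on their
realization.\footnote{One may also allow \eqref{eq:stability} to fail on a
further null set depending on $\ocal$. By joint measurability, all the sets
$\{s:\zeta\notin\CI_s\}$ lie in the $\sigma$-algebra generated by one countable
algebra. After the null sets for that algebra are discarded,
\eqref{eq:stability} extends to this $\sigma$-algebra by the monotone class
theorem. Our proof uses no other sets.}

\begin{theorem}[Coverage after stable selection]
\label{thm:main}
Suppose that $\prob\{\zeta\notin\CI_s\}\le\alpha$ for every $s\in\scal$, and
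that $\hatS$ is $(\eta,\tau,\nu)$-stable. Then
\begin{equation}
\label{eq:main}
 \prob\big\{\zeta\in\CI_{\hatS(\xi,\eps)}\big\}
 \ge(1-\tau)(1-\nu)-\alpha e^\eta .
\end{equation}
In particular,
$\prob\{\zeta\notin\CI_{\hatS(\xi,\eps)}\}\le\alpha e^\eta+\tau+\nu$.
\end{theorem}

The last assertion is \cite[Theorem~1]{hegazy}. Two choices shorten the proof.
First, we condition on all the data, rather than on the input of the algorithm.
The indices that miss then form a fixed set, to which \eqref{eq:stability}
applies as it stands. This removes the shadow algorithm and the lemma on joint
laws. Second, we bound coverage from below, rather than miscoverage from above.
Inputs that violate \eqref{eq:stability} then contribute with the favorable
sign, so they need no estimate of their own.

\subsection{Application to Conformal Sets}

Take $\scal=[K]=\{1,\dots,K\}$, let $\zeta=Y$ be the label of a test point $X$,
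and let $\CI_i=C_i^\alpha(X)$ be conformal sets. The input $\xi$ may be the
vector of their sizes. Setting $\nu=0$ gives \cite[Corollary~1]{hegazy}.

\begin{corollary}[Selection among conformal sets]
\label{cor:conformal}
If $\prob\{Y\in C_i^\alpha(X)\}\ge1-\alpha$ for every $i\in[K]$ and $\hatS$ is
$(\eta,\tau,0)$-stable, then
$\prob\{Y\in C^\alpha_{\hatS(\xi,\eps)}(X)\}\ge1-\tau-\alpha e^\eta$.
\end{corollary}

\subsection{Examples and tightness}

We have made explicit that the seed and the reference do not depend on the
data. These are the intended conventions in \cite{zrnic,hegazy}, and the
theorem is false without either one.

\begin{example}[Dependent seed or reference]
Let $\zeta$ be uniform on $[K]$ with $K\ge2$, and let
$\CI_s=[K]\setminus\{s\}$. Each set misses with probability $1/K$, whereas the
set with index $\zeta$ always misses. If the seed could depend on the data, we
could take $\xi$ constant and $\hatS(\xi,\eps)=\eps=\zeta$. If the reference
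could, we could take $\hatS(\xi,\eps)=\xi=\zeta$ and $b=\delta_\xi$. In both
cases \eqref{eq:stability} would always hold with $\eta=\tau=0$.
\end{example}

For $\nu=0$ and $\alpha=1/K$, tightness was shown in
\cite[Example~1]{hegazy}. A continuous variant of that example shows that
\eqref{eq:main} is the exact worst case for all parameters.

\begin{proposition}[Optimality of the bound]
\label{prop:tight}
For every $\alpha,\eta,\tau,\nu$, there are sets and a selection algorithm that
satisfy the hypotheses of Theorem~\ref{thm:main} and have coverage exactly
$\max\{0,(1-\tau)(1-\nu)-\alpha e^\eta\}$.
\end{proposition}

\section{Post-selection Calibration by Effective Ranks}
\label{sec:calibration}

Theorem~2 of \cite{hegazy} replaces stability by recalibration. Let
$(X_i,Y_i)_{i\in[m+1]}$ be exchangeable, the last pair being the test point.
Fix real-valued score functions $s_1,\dots,s_K$ and a selection rule $\hatS$.
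Put $k_i=\hatS(X_i,\eps_i)$, with i.i.d.\ seeds independent of the data. Write
$s_{k,i}=s_k(X_i,Y_i)$, let $s_{k,(r)}$ be the $r$-th smallest of
$s_{k,1},\dots,s_{k,m}$, and set $s_{k,(m+1)}=+\infty$. The prediction sets and
the effective ranks are
\[
 C_k(x,r)=\{y:s_k(x,y)\le s_{k,(r)}\},\qquad
 \hat R_i=\#\{j\in[m]:s_{k_i,j}\le s_{k_i,i}\}\quad(i\in[m]).
\]
Suppose that $t=\lceil(1-\alpha)(m+1)\rceil\le m$, and let $\hat R_{(t)}$ be
the $t$-th smallest effective rank. The arXiv version of \cite{hegazy} asserts
that $C_{k_{m+1}}(X_{m+1},\hat R_{(t)})$ has coverage at least $1-\alpha$. Its
proof treats the effective ranks as unchanged when the test point is added.
Each can in fact increase by one, and the assertion can fail.

\begin{example}[Undercoverage at rank $\hat R_{(t)}$]
Let the pairs be i.i.d.\ and uniform on $[K]\times(0,1)$. Take
$\hatS(x,\eps)=x$ and $s_k(x,y)=y+\mathbf 1\{x=k\}$. With probability
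$(1-1/K)^m$, no calibration feature equals $X_{m+1}$. Under the selected score,
the test point then scores above $1$ and every calibration point scores below
$1$, so the set misses at every rank $r\le m$. For $K=5$, $m=9$ and
$\alpha=0.1$, we have $t=9$ and miscoverage at least $(4/5)^9>0.13$. For fixed
$m$, the coverage tends to zero as $K\to\infty$.
\end{example}

One extra rank restores the guarantee, by the standard conformal counting
argument \cite{vovk}.

\begin{proposition}[Corrected recalibration]
\label{prop:rank}
In the setting above,
\[
 \prob\big\{Y_{m+1}\in C_{k_{m+1}}(X_{m+1},\hat R_{(t)}+1)\big\}\ge1-\alpha.
\]
\end{proposition}

\begin{thebibliography}{99}

\bibitem{banerjee}
S.~Banerjee.
A leakage bound for confidence sets after black-box selection.
arXiv:2604.26706, 2026.

\bibitem{bassily}
R.~Bassily and Y.~Freund.
Typical stability.
arXiv:1604.03336, 2016.

\bibitem{dwork}
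C.~Dwork, V.~Feldman, M.~Hardt, T.~Pitassi, O.~Reingold, and A.~Roth.
Generalization in adaptive data analysis and holdout reuse.
In \emph{Advances in Neural Information Processing Systems}, 2015.

\bibitem{esposito}
A.~R. Esposito, M.~Gastpar, and I.~Issa.
Generalization error bounds via R\'enyi-, $f$-divergences and maximal leakage.
arXiv:1912.01439, 2019.

\bibitem{hegazy}
M.~Hegazy, L.~Aolaritei, M.~I. Jordan, and A.~Dieuleveut.
Valid selection among conformal sets.
In \emph{Advances in Neural Information Processing Systems}, 2025.
Statements and numbering refer to arXiv:2506.20173, June 2025.

\bibitem{kairouz}
P.~Kairouz, S.~Oh, and P.~Viswanath.
The composition theorem for differential privacy.
In \emph{International Conference on Machine Learning}, 2015.
Numbering refers to arXiv:1311.0776.

\bibitem{liu}
Y.~Liu, Y.~Fan, and D.~G\"und\"uz.
Tighter information-theoretic generalization bounds via a novel class of change
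of measure inequalities.
arXiv:2602.07999, 2026.

\bibitem{rogers}
R.~Rogers, A.~Roth, A.~Smith, and O.~Thakkar.
Max-information, differential privacy, and post-selection hypothesis testing.
arXiv:1604.03924, 2016.

\bibitem{vovk}
V.~Vovk, A.~Gammerman, and G.~Shafer.
\emph{Algorithmic Learning in a Random World}.
Springer, 2005.

\bibitem{wasserman}
L.~Wasserman and S.~Zhou.
A statistical framework for differential privacy.
\emph{Journal of the American Statistical Association}, 105(489), 2010.

\bibitem{zrnic}
T.~Zrnic and M.~I. Jordan.
Post-selection inference via algorithmic stability.
\emph{The Annals of Statistics}, 51(4), 2023.
Numbering refers to arXiv:2011.09462.

\end{thebibliography}

\appendix

\section{Proofs}
\label{app:proofs}

\subsection{Proofs of Section~\ref{sec:selection}}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $B=\{s\in\scal:\zeta\notin\CI_s\}$ and
$W=1-p_\xi(B)+e^\eta b(B)\ge0$. By \eqref{eq:stability} with $\ocal=B$, we have
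$W\ge1-\tau$ with probability at least $1-\nu$. Markov's inequality and
Tonelli's theorem (which also makes $W$ measurable) give
\begin{align*}
 (1-\tau)(1-\nu)\le\E W
 &=\prob\big\{\zeta\in\CI_{\hatS(\xi,\eps)}\big\}
   +e^\eta\int_\scal\prob\{\zeta\notin\CI_s\}\,b(\mathrm ds)\\
 &\le\prob\big\{\zeta\in\CI_{\hatS(\xi,\eps)}\big\}+\alpha e^\eta.\qedhere
\end{align*}
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:conformal}]
Substitute $\zeta=Y$, $\CI_i=C_i^\alpha(X)$ and $\nu=0$ in \eqref{eq:main}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:tight}]
Let $\scal=\mathbb R/\mathbb Z$, with uniform law $b$, and put
\[
 a=\min\Big\{\frac{\alpha}{1-\nu},\,(1-\tau)e^{-\eta}\Big\},
 \qquad
 c=\frac{1-\tau-e^\eta a}{1-a}\in[0,1].
\]
If $\nu=1$, take $a=0$. If $a=1$, which forces $\eta=\tau=0$, take $c=0$. Let
$D=\xi=(U,H)$, where $U\sim b$ and $H\sim\mathrm{Bernoulli}(\nu)$ are
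independent, and define
\[
\begin{array}{lll}
 B=[U,U+a], &
 p_\xi(\ocal)=\tau\delta_U(\ocal)+e^\eta b(\ocal\cap B)+c\,b(\ocal\setminus B)
 & \text{if }H=0,\\[3pt]
 B=\{U\}, & p_\xi=\delta_U & \text{if }H=1.
\end{array}
\]
Each $p_\xi$ has total mass one, and can be sampled from a uniform seed by
inversion. Take $\zeta=0$, with $\CI_s=\emptyset$ for $s\in B$ and
$\CI_s=\{0\}$ otherwise. Every fixed $s$ misses with probability
$(1-\nu)a\le\alpha$. Since $c\le e^\eta$, inequality \eqref{eq:stability} holds
whenever $H=0$, so the algorithm is $(\eta,\tau,\nu)$-stable. Its coverage is
\[
 \E[1-p_\xi(B)]=(1-\nu)(1-\tau-e^\eta a)
 =\max\{0,(1-\tau)(1-\nu)-\alpha e^\eta\}.\qedhere
\]
\end{proof}

\subsection{Proofs of Section~\ref{sec:calibration}}

\begin{proof}[Proof of Proposition~\ref{prop:rank}]
For $i\in[m+1]$, let $R_i^+=\#\{j\in[m+1]:s_{k_i,j}\le s_{k_i,i}\}$. Permuting
the triples $(X_i,Y_i,\eps_i)$ permutes these ranks in the same way, so they
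are exchangeable. Put $r=\hat R_{(t)}+1$. Since $R_i^+\le\hat R_i+1$ for
$i\in[m]$, the $t$-th smallest of the $m+1$ ranks satisfies $R^+_{(t)}\le r$.

If the set misses, then $r\le m$ and, under the score $s_{k_{m+1}}$, the test
point strictly exceeds at least $r$ calibration points. Hence
$R^+_{m+1}\ge r+1>R^+_{(t)}$. At most $m+1-t$ of the ranks strictly exceed
$R^+_{(t)}$. By exchangeability, a miss therefore has probability at most
$(m+1-t)/(m+1)\le\alpha$.
\end{proof}

\end{document}
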